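# The Capacity of the Labeling Trick: How Random Can a Graph Be If Its Links Are Locally Predictable?

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeling trick lets a graph neural network (GNN) distinguish links that a graph autoencoder (GAE) confuses. We ask how many more graphs it can *complete*. Hide each edge with probability $p$, and require one predictor, reading $h$-hop neighborhoods, to place a fraction $\rho$ of the hidden edges on a short list. The *capacity* is the largest normalized entropy of a random graph on which this is possible. No predictor exceeds the Shannon bound $1-p\rho$.

On sparse graphs, GAE has capacity at most $1-\rho$, the value given by memorizing the edges it predicts. With labeling trick, the capacity is exactly $1-\rho/\big((2h+2)(1-p)^{2h+1}\big)$ for small $p$ and $\rho\le(1-p)^{2h+1}$. For every $p$ and every $\rho<1$, it tends to the Shannon bound as $h$ grows. We also find the degree at which a fixed number of hops attains that bound. With one hop it is $n^{1/3}$ for labeling trick and $n^{1/2}$ for GAE. With $h\ge2$ hops it is $(\log n)^{1/h}$ for both.

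## 1 Introduction

GNNs predict links in two main ways. **GAE** [2] represents the two end nodes separately and combines the results. **SEAL** [3] extracts the subgraph around the pair and labels its nodes before applying a GNN. Zhang et al. [1] identified this step as the *labeling trick*. They proved that it gives a sufficiently expressive GNN the most expressive representation of a link up to *local $h$-isomorphism*. They also showed that GAE confuses many links in graphs of small polylogarithmic degree.

Distinguishing links is only part of predicting them. If all nodes of a graph have different neighborhoods, GAE can store its edges in a table, although the table is useless on the next graph. An inductive predictor has to work on a whole distribution of graphs. **How large can the entropy of that distribution be, with and without labeling trick?**

Consider a sparse graph glued together at random from edge-disjoint 4-cycles. Three edges of each cycle are free and determine the fourth, so the graph has $3/4$ of the entropy of an unconstrained one. A hidden edge usually leaves a path of length three, which one-hop SEAL sees. The neighborhoods of its end nodes, taken separately, are just stars. Could a cleverer distribution suit GAE equally well? Could one suit SEAL better?

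We show that both answers are no when few edges are hidden. For instance, take one hop, degree $n^{o(1)}$, 5% hidden edges and 80% recall. The capacity is at most $0.2$ for GAE (Theorem 1) and equals $0.766\ldots$ with labeling trick (Theorem 2). The Shannon bound is $0.96$, and labeling trick approaches it as the number of hops grows (Theorem 3). Theorem 4 finds the exact exponents of the degrees at which the advantage of labeling disappears. All proofs are in the appendix.

## 2 Preliminaries

Graphs are simple and undirected, have no features, and have node set $[n]$. We identify a graph with its edge set. The parameters $h\ge1$, $p\in(0,1)$, $q=1-p$ and $\rho\in(0,1]$ are fixed as $n\to\infty$. The degree bound $d=d(n)$ satisfies $d\to\infty$ and $d\le n^{1-\Omega(1)}$. Logarithms are natural, $H$ is entropy, and $\lambda=\log(n/d)$.

**Definition 1 (Source).** A *source* is a sequence of random graphs $G$, each with a prescribed number $m=m(n)$ of edges and maximum degree at most $d$, where $m/n\to\infty$ and $m\ge dn^{1-o(1)}$. Its *rate* is $R=\liminf H(G)/(m\lambda)$.

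Rates lie in $[0,1]$. Node indices carry at most $\log n!=o(m\lambda)$ entropy, so the rate measures the randomness of the isomorphism class.

We hide each edge of $G$ independently with probability $p$, leaving the *observed graph* $O$. A *predictor* maps $O$ to a list $\Lambda$ of non-adjacent pairs. It may depend on $n$ and on the law of $G$, which allows unlimited training.

**Definition 2 (Recall).** A predictor has *recall* $\rho$ if
$$\mathbb E|\Lambda|\le mn^{o(1)}\quad\text{and}\quad\mathbb E|\Lambda\cap G|\ge(\rho-o(1))pm.$$

The *$h$-hop enclosing subgraph* $O_{(S,h)}$ is induced by the nodes within distance $h$ of $S$. The *type* $\tau(x)$ of a node is the isomorphism class of $(x,O_{(\{x\},h)})$.

**Definition 3 (Capacity).** A *GAE predictor* decides whether to list $xy$ from the unordered pair $\{\tau(x),\tau(y)\}$. A *labeling predictor* decides from the isomorphism class of $(\{x,y\},O_{(\{x,y\},h)})$. The *capacities* $C_h^{\rm GAE}$ and $C_h^{\rm LT}$ are the suprema of the rates of sources admitting such a predictor with recall $\rho$.

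These are the predictors available to a node-most-expressive GNN on $h$-hop subgraphs, without and with labeling trick [1, Corollary 1]. Every GAE predictor is a labeling predictor.

**Proposition 1 (Shannon bound).** *If any predictor has recall $\rho$ on a source, then $R\le1-p\rho$.*

**Definition 4 (Sparse regime).** The bound $d$ is *$h$-sparse* if $h=1$ and $d=n^{o(1)}$, or if $h\ge2$ and $d^h\log d=o(\log n)$.

## 3 The capacity of aggregating node representations

**Theorem 1.** *Let $d$ be $h$-sparse.*

1. *$C_h^{\rm GAE}\le1-\rho$.*
2. *Equality holds if $d\ge(\log n)^{1/(h+1)+\epsilon}$ for a constant $\epsilon>0$.*
3. *If $d^{h+1}\log d=o(\log n)$, no GAE predictor has positive recall on any source.*

The value $1-\rho$ is obtained by fixing a fraction $\rho$ of the edges and leaving the rest random. Thus, in the sparse regime, **no GAE has higher capacity than memorization**.

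Under the condition in part 3, GAE cannot even memorize one graph. Earlier results exhibit confusable links for degree exponents below $1/(2h)$ [1, Theorem 2] or at $1/(2h+2)$ [4]. Part 3 rules out positive recall for every exponent below $1/(h+1)$, and part 2 shows that this exponent is sharp.

## 4 The capacity of labeling trick

### 4.1 An exact formula

**Theorem 2.** *Let $d$ be $h$-sparse and $L=2h+2$. If $p\le1/(5L)$ and $\rho\le q^{L-1}$, then*
$$C_h^{\rm LT}=1-\frac{\rho}{Lq^{L-1}}.\tag{1}$$
*For all $p$ and $\rho$, we have $C_h^{\rm LT}\le1-p\rho-q\rho/L$.*

When two nodes are more than $2h+1$ apart, their enclosing subgraph splits into two neighborhoods and labeling adds nothing. A predictable edge must therefore be memorized or lie on a cycle of length at most $L$. We prove that, for small $p$, edge-disjoint $L$-cycles give the most recall per unit of entropy lost. The predictor attaining (1) only tests whether the enclosing subgraph is connected.

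### 4.2 Many hops approach the Shannon bound

Disjoint long cycles rarely survive the hiding of edges, so large $h$ needs a different construction.

**Theorem 3.**

1. *If $d=n^{o(1)}$ and $\rho<1$, then $\lim_{h\to\infty}C_h^{\rm LT}=1-p\rho$ for every $p$.*
2. *If $d$ is $h$-sparse, no source of positive rate admits a labeling predictor with recall $1$.*

For $d=\log\log n$ the separation is as large as possible. GAE has no positive recall for any fixed $h$, while labeling trick approaches the bound for predictors that read the entire graph and its node indices. The construction is an erasure code over a permutation group, in which decoding an edge produces a short path between its ends.

### 4.3 Discussion

**Layers, hops and readout.** The ablations in [1] found that more layers than hops help when $h=1$, and left larger $h$ open. They also found gains from Double Radius Node Labeling (DRNL) and from subgraph-level readout. Capacity quantifies all three effects.

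**Proposition 2.** *Let $d$ be $h$-sparse, and restrict to $\ell$-layer 1-WL-GNNs on labeled $h$-hop enclosing subgraphs. For $p\le1/(5L)$ and $\rho\le q^{L-1}$, the capacity is given by (1) with $L$ as follows.*

| Labels | Readout | Layers | $L$ |
|---|---|---|---|
| zero-one | two target nodes | $2\le\ell\le h$ | $\ell+1$ |
| zero-one | two target nodes | $\ell\ge h+1$ | $2h+2$ |
| zero-one | sum over the subgraph | $\ell\ge1$ | $2h+2$ |
| DRNL | two target nodes | $\ell\ge1$ | $2h+2$ |

With zero-one labels and target readout, layer $h+1$ doubles $L$. In this range, further layers or a more expressive GNN add no capacity.

## 5 Critical degree: where the advantage of labeling ends

At higher degrees, a node can identify its neighbors from their surroundings. Its adjacency list can then be protected by an ordinary erasure code.

**Theorem 4.**

1. *If $h\ge2$ and $d\ge(\log n)^{1/h+\epsilon}$ for a constant $\epsilon>0$, then $C_h^{\rm GAE}=C_h^{\rm LT}=1-p\rho$.*
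2. *Let $h=1$ and $d=n^\beta$, with $0<\beta<1$. Then $C_1^{\rm LT}$ equals $1-p\rho$ if $\beta>1/3$ and is strictly smaller if $\beta<1/3$. The same holds for $C_1^{\rm GAE}$ with $1/2$ in place of $1/3$.*

By Theorems 1 and 2, the exponent $1/h$ is sharp for both kinds of predictor. As the degree crosses $(\log n)^{1/h}$, the capacity of GAE jumps from $1-\rho$ to $1-p\rho$. With one hop, the setting of the experiments in [1], labeling trick is optimal and GAE is not throughout $1/3<\beta<1/2$.

## 6 Related work

Expressiveness results [1, 4, 5] describe which links a model separates. The closest work to ours is by Hibshman and Weninger [6]. They hide edges in the same way and compute the best score allowed by local isomorphism on one known graph, which corresponds to rate zero. Their bounds are close to perfect except on the sparsest datasets, and they ask whether the distinctions being used are merely noise. Requiring positive rate excludes such memorization. Other work treats particular generative models [7, 8] or relates compressibility to predictability [9]. To our knowledge, the capacity in Definition 3 has not been studied.

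Our viewpoint comes from locally recoverable codes [10], whose erasure capacity was found by Mazumdar [11]. There, coordinates have names and the channel decoder is global. Here the decoder sees only the isomorphism class of a neighborhood.

Several tools are borrowed. Ordering symbols at random to expose redundancy appears in [12], and is related to the area theorem [13] and to counting graphs with many triangles [14]. Theorem 3 adapts Luby's LT codes [15], analyzed as in [16]. Identifying an edge by the graph on its common neighbors comes from shotgun assembly [17], where degree $n^{1/2}$ is also critical for one-hop reconstruction of Erdős–Rényi graphs [18].

## 7 Conclusions

We measured a link predictor by the entropy of the graphs it can complete. On sparse graphs, GAE does no better than memorization, while labeling trick approaches the Shannon bound. We also found the degrees at which this difference ends.

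Our upper bounds cover every source. The matching sources are designed for the purpose and are not models of real networks. The exact sparse capacity for general $p$ and $\rho$ remains open, as do the one-hop capacities for polynomial degrees below the critical ones.

## References

[1] M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. NeurIPS, 2021.

[2] T. Kipf, M. Welling. Variational graph auto-encoders. arXiv:1611.07308.

[3] M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS, 2018.

[4] X. Wang, P. Li, M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. JMLR, 2025.

[5] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR, 2020.

[6] J. Hibshman, T. Weninger. Inherent limits on topology-based link prediction. TMLR, 2023.

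[7] A. Ghasemian et al. Stacking models for nearly optimal link prediction in complex networks. arXiv:1909.07578.

[8] A. Chung, A. Saberi, M. Austern. Statistical guarantees for link prediction using graph neural networks. arXiv:2402.02692.

[9] J. Sun et al. Revealing the predictability of intrinsic structure in complex networks. Nature Communications, 2020.

[10] P. Gopalan, C. Huang, H. Simitci, S. Yekhanin. On the locality of codeword symbols. IEEE Trans. Inf. Theory, 2012.

[11] A. Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262.

[12] I. Tamo, A. Barg, A. Frolov. Bounds on the parameters of locally recoverable codes. IEEE Trans. Inf. Theory, 2016.

[13] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. IEEE Trans. Inf. Theory, 2004.

[14] P. van der Hoorn, G. Lippner, E. Mossel. Regular graphs with linearly many triangles. arXiv:1904.02212.

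[15] M. Luby. LT codes. FOCS, 2002.

[16] R. Darling, J. Norris. Structure of large random hypergraphs. Ann. Appl. Probab., 2005.

[17] J. Gaudio, E. Mossel. Shotgun assembly of Erdős–Rényi random graphs. Electron. Commun. Probab., 2022.

[18] H. Huang, K. Tikhomirov. Shotgun assembly of unlabeled Erdős–Rényi graphs. Preprint, 2021.

[19] Z. Füredi, F. Lazebnik, Á. Seress, V. Ustimenko, A. Woldar. Graphs of prescribed girth and bi-degree. J. Combin. Theory B, 1995.

## Appendix A. Entropy bounds and proof of Proposition 1

Both $m$ and $n\log d$ are $o(m\lambda)$.

**Lemma 1.** *Let a random variable $Z$ determine a finite set $Y$ with $\mathbb E|Y|\le Q$, where $Q\ge m$. If $X\subseteq Y$ is random and $|X|\le m$, then*
$$H(X\mid Z)\le\mathbb E|X|\log(Q/m)+2m.$$

*Proof.* Specifying the size first gives $H(X\mid Z)\le\log(m+1)+\mathbb E\log\binom{|Y|}{|X|}$. Now use $\binom{y}{j}t^j\le e^{ty}$ with $t=m/Q$. ∎

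Thus an arbitrary set of at most $m$ pairs costs $\lambda$ per pair, up to $o(m\lambda)$. A subset of a known list of expected size $mn^{o(1)}$ costs $o(m\lambda)$.

*Proof of Proposition 1.* Describe $O$, then $\Lambda\cap G$, then the remaining edges. Lemma 1 gives
$$H(G)\le H(O)+\big(p(1-\rho)+o(1)\big)m\lambda.\tag{2}$$
It also gives $H(O)\le(q+o(1))m\lambda$. ∎

For $X\subseteq G'\subseteq G$, the *$K$-closure* $\overline X$ of $X$ in $G'$ is obtained by repeatedly adding edges of $G'$ whose ends are within distance $K$ in the current graph.

**Lemma 2.** *For fixed $K$, we have $H(\overline X\mid X)\le\mathbb E|\overline X\setminus X|\,(K-1)\log d+o(m\lambda)$.*

*Proof.* A decoder repeatedly takes the first unqueried non-adjacent pair within distance $K$ in its current graph, and asks whether it belongs to $G'$. There are at most $Q=nKd^K=md^{K-1}n^{o(1)}$ queries. Given $X$, the positions of the positive answers determine $\overline X$. Apply Lemma 1 to these positions. ∎

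Give the edges of $G'$ independent uniform times in $[0,1]$. An edge is *late* if it is the last edge of some cycle of length at most $K+1$. By induction on time, any subset containing all non-late edges has closure $G'$.

**Lemma 3.** *If $d$ is $h$-sparse, the type vector $Z=(\tau(x))_{x\in[n]}$ of $O$ has entropy $o(m\lambda)$.*

*Proof.* Let $h\ge2$. The ball around a node of degree $j\ge1$ has at most $(h+1)jd^{h-1}$ nodes, each with at most $d$ neighbors. It has $\exp(O(jd^h\log d))$ possible types. Describing the degrees and then the types costs $O(n\log d+md^h\log d)=o(m\lambda)$.

Let $h=1$ and fix $\delta>0$. Sample each edge of $O$ with probability $\delta$, and let $O_1$ be the 2-closure of the sample in $O$. Lemmas 1 and 2 give $H(O_1)\le(\delta+o(1))m\lambda$.

An edge in $t$ triangles is outside $O_1$ with probability at most $(1-\delta^2)^t$. Since $t(1-\delta^2)^t\le\delta^{-2}$, in expectation at most $m\delta^{-2}$ triangles of $O$ are not contained in $O_1$.

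Number the neighbors of each node, starting with its $O_1$-neighbors in increasing order. Its type is determined by $O_1$, its degree, and a pair of neighbor numbers for each incident triangle not contained in $O_1$. Hence
$$H(Z\mid O_1)=O\big((n+m\delta^{-2})\log d\big)=o(m\lambda).$$
Let $\delta\to0$. ∎

A predictor has *reach* $K$ if there is a set $\mathcal A$ of type pairs such that nodes at distance greater than $K$ in $O$ are listed exactly when their types form a pair in $\mathcal A$. GAE predictors have reach $1$. Labeling predictors have reach $2h+1$, since beyond that distance the enclosing subgraph is the disjoint union of two balls.

Let $Y(Z)$ consist of all node pairs whose types form a pair in $\mathcal A$. It contains every listed pair at distance greater than $K$, and
$$|Y(Z)|\le|\Lambda|+nKd^K.\tag{3}$$

For a fixed value of $G$ and an edge $e$, a *detour* is a path of length at most $K$ between the ends of $e$ in $G-e$. Define:

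- $b_e(t)$, the probability that some detour survives when edges are kept independently with probability $t$;
- $A_e=\int_0^1b_e(t)\,dt$, which is the probability that $e$ is late in $G$;
- $\rho_e$, the probability that $e$ is listed, given that it is hidden;
- $a_e$, the probability that $e$ is listed and has no observed detour, given that it is hidden.

Then $\rho_e\le a_e+b_e(q)$, and recall $\rho$ implies $\mathbb E\sum_e\rho_e\ge(\rho-o(1))m$.

**Lemma 4.** *Let $d$ be $h$-sparse, and let a predictor of reach $K$ have recall $\rho$. Fix $\delta\in(0,1)$. Put $w_e=1$ if $a_e\ge\delta$, and $w_e=A_e$ otherwise. Then*
$$H(G)\le\Big(m-\mathbb E\sum_ew_e+\delta m+o(m)\Big)\lambda.\tag{4}$$
*In particular, if $A_e\ge b_e(q)/\kappa$ always holds for a constant $\kappa\ge1$, then $R\le1-\rho/\kappa$.*

*Proof.* Choose a constant $T$ with $(1-p\delta)^T\le\delta$. Hide edges of the same $G$ in $T$ independent trials, with type vectors $Z_1,\dots,Z_T$. Put $X_1=G\cap\bigcup_iY(Z_i)$. By Lemmas 1 and 3 and inequality (3), $H(X_1)=o(m\lambda)$. An edge with $a_e\ge\delta$ belongs to $X_1$ with probability at least $1-\delta$.

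Let $X_0$ consist of the edges that are neither late nor in $X_1$. Given $G$, an edge belongs to $X_0$ with probability at most $1-w_e+\delta$. The closure of $X_0\cup X_1$ is $G$, and it costs $o(m\lambda)$ by Lemma 2, because $\log d=o(\lambda)$. Applying Lemma 1 to $X_0$ proves (4).

Under the last hypothesis, $w_e\ge(\rho_e-\delta)/\kappa$ in both cases. Substitute this and let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 1

**Part 1.** For $K=1$ there are no detours. Apply Lemma 4 with $\kappa=1$.

**Part 3.** There are $\exp(O(d^{h+1}\log d))=n^{o(1)}$ types. Call a type *rare* if fewer than $n^{0.9}$ nodes have it. Only $n^{0.9+o(1)}d=o(m)$ edges touch nodes of rare type. If a pair with two non-rare types is listed, then $|\Lambda|\ge n^{1.8}/3-m$. Since $\mathbb E|\Lambda|\le n^{1+o(1)}$, this has probability $o(1)$. Hence $\mathbb E|\Lambda\cap G|=o(m)$.

For part 2 we need subgraphs that remain recognizable after edges are hidden.

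**Lemma 5.** *Fix $r\ge1$. Suppose $s^{r+1}/\log n\to\infty$ and $2\le u\le n/s^r$. There is a disjoint union $B$ of $u$ graphs, called cells, each on $s^r$ nodes, with maximum degree at most $rs$ and $\Theta(us^{r+1})$ edges in total. There is also a rule $\varphi$ sending each $r$-hop type to a cell or to "unknown", with the following property.*

*Suppose $G\supseteq B$ and no edge of $G\setminus B$ lies in a triangle. Then, in $O$, the rule never assigns a node to a cell that does not contain it. The expected fraction of nodes of $B$ marked unknown is $e^{-\Omega(s)}$.*

*Proof.* Form each cell independently on $[s]^r$, joining each pair on a common axis-parallel line with probability $1/2$. In the $r$-ball of a node $y$ of $O$, keep the edges lying in triangles of that ball, and let $T(y,O)$ be the component of $y$. The rule names a cell if $T(y,O)$ embeds as a subgraph in that cell and in no other.

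For $y$ in a cell, $T(y,O)$ lies in that cell. For other $y$, it is a single node and embeds in every cell. So the rule never names a wrong cell. Also, $T(y,O)$ contains $T_0=T(y,O\cap B)$. It therefore suffices to bound the probability that $T_0$ embeds in another cell.

Put $c=q^2/8$. By Chernoff's bound, with probability $1-e^{-\Omega(s)}$ every two collinear nodes in the cell of $y$ have at least $cs$ common observed neighbors on their line. Starting at $y$, change coordinates $1,\dots,r$ in turn along observed edges. This gives a tree with at least $(cs)^r$ leaves, in which each child is adjacent to at least $cs$ siblings. All these edges lie in triangles of the ball. Thus $T_0$ has at least $(cs)^{r+1}/2$ edges.

The other cells are independent of $T_0$. It embeds in one of them with probability at most
$$n\,(s^r)!\,2^{-(cs)^{r+1}/2}=e^{-\Omega(s)}.$$
Markov's inequality and concentration of the edge count give a fixed $B$ with the stated properties. ∎

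**Part 2.** Apply Lemma 5 with $r=h$, $s=\lceil(\log n)^{1/(h+1)+\epsilon/2}\rceil$ and $u=\lfloor n/(2s^h)\rfloor$. Then $B$ has $m_1=\Theta(ns)$ edges. Split the remaining nodes into two halves. Between them, choose a uniformly random bipartite graph with $m_2=\lfloor m_1(1-\rho)/\rho\rfloor$ edges and maximum degree at most $d$.

Since $m_2/d=o(n)$, inserting these edges one at a time always leaves $\Omega(n^2)$ choices. There are therefore at least $\Omega(n^2)^{m_2}/m_2!=e^{(1-o(1))m_2\lambda}$ such graphs, giving rate $1-\rho$.

List a pair when $\varphi$ assigns both nodes to the same cell. There are at most $ns^h$ listed pairs. In expectation, only $o(m_1)$ edges of $B$ have an unknown end, so the recall is $\rho$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 2

We work with any reach $K\ge2$ and put $L=K+1$.

**General upper bound.** For $t\ge q$ we have $b_e(t)\ge b_e(q)$. For $t<q$, thinning the surviving edges gives $b_e(t)\ge(t/q)^Kb_e(q)$. Hence $A_e\ge(p+q/L)b_e(q)$, and Lemma 4 applies.

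**Exact upper bound.** Suppose $p\le1/(5L)$. Since $Lq^K\ge1$, Lemma 4 reduces the claim to
$$A_e\ge\frac{b_e(q)}{Lq^K}.\tag{5}$$
This is immediate if there is no detour. Otherwise, choose a detour $P$ with $u$ edges, of which $j$ belong to every detour. Then $b_e(q)\le q^j$.

For each of the other $u-j$ edges $f$ of $P$, choose a detour $P_f$ avoiding $f$. Consider the event that $f$ is absent and all other edges of $P\cup P_f$ are present. These events are disjoint from one another and from the event that $P$ survives. Therefore
$$b_e(t)\ge t^u+(u-j)(1-t)t^{2K-1}.$$
Integrating gives
$$A_e\ge\frac1{u+1}+\frac{u-j}{2K(2K+1)}\ge\frac1L\Big(1+\frac{K-j}{4L}\Big).$$
For $0\le i\le L$, we have $q^{-i}\le(1-i/(5L))^{-1}\le1+i/(4L)$. Taking $i=K-j$ gives $A_e\ge q^{j-K}/L$, which proves (5).

**Construction.** For all $k,L\ge2$ there are finite $(k,L)$-biregular bipartite graphs of arbitrarily large girth [19]. Take one of girth greater than $2L$. Replace each node on the degree-$L$ side by an $L$-cycle through its neighbors. The resulting base graph is $2k$-regular, and these cycles partition its edges. Its girth is $L$, since any other cycle of length at most $L$ would give a cycle of length at most $2L$ in the bipartite graph.

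Let $k\to\infty$ so slowly that $2k\le d$ and the base has $n_0=n^{o(1)}$ nodes. Replace each base node by $n'=\lfloor n/n_0\rfloor$ nodes and each base edge by a perfect matching. Unused nodes, here and below, stay isolated. The girth remains at least $L$.

Select a fraction $\theta=\rho/q^K$ of the base cycles, rounded up. Choose the matchings uniformly, subject to their composition around each selected cycle being the identity. A selected cycle has $L-1$ free matchings, and any other has $L$. Since $\log n'!=(1+o(1))n'\lambda$, the rate is $1-\theta/L$.

List all non-adjacent pairs within distance $K$. There are $n^{1+o(1)}$ of them, and the recall is at least $\theta q^K=\rho$. For $K=2h+1$, these are exactly the pairs with a connected enclosing subgraph. This proves Theorem 2. ∎

*Proof of Proposition 2.* In the first row, a target's representation depends only on its labeled $\ell$-ball, so the reach is $\ell$. In the other rows it is $2h+1$. This gives the upper bounds. It remains to implement the distance test on the graphs just constructed.

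Let $M_j$ count non-backtracking walks of length $j$, and let $\Delta$ be the degree matrix. Then $M_2=M_1^2-\Delta$ and $M_{j+1}=M_1M_j-(\Delta-I)M_{j-1}$ for $j\ge2$. Thus $j$ layers can count such walks from a node, either in total or to labeled nodes.

- In the first row, the girth exceeds $\ell$. A non-backtracking walk of length between $1$ and $\ell$ from $x$ to a labeled node must therefore end at $y$.
- In the other rows, each $h$-ball induces a tree. The enclosing subgraph is connected exactly when it contains a non-backtracking walk of length $h+1$ from $x$, or a walk of length at most $h$ from $x$ to $y$. Both are detected by $h+1$ layers.
- One layer and a sum readout compute the number of edges minus the number of nodes. This is $-2$ in the disconnected case and at least $-1$ otherwise.
- DRNL assigns label $0$ to nodes that cannot reach one of the targets. The subgraph is connected exactly when $x$ has a neighbor with nonzero label. ∎

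## Appendix D. Proof of Theorem 3

### D.1 Part 1

Fix a small $\epsilon\in(0,q)$. Put $J=\lceil4/\epsilon^2\rceil$ and $T=\lceil\epsilon^{-1}\log J\rceil$.

**Step 1: a code.** Call the elements of $[k]$ *letters*. Choose a family $\mathcal W$ of subsets, called *words*, by independent trials. Include each singleton with probability $\epsilon/q$. For $2\le j\le J+1$, include each $j$-set with probability $(j-2)!/(qk^{j-1})$. Since $\sum_{j=2}^{J+1}1/(j(j-1))=1-1/(J+1)$, we have $k\le|\mathcal W|\le(1+2\epsilon)k/q$ with probability tending to one as $k\to\infty$.

Keep each word with probability $q$. Initially no letter is known. In each round, a letter becomes known if it lies in a kept word whose other letters were already known.

As $k\to\infty$, fixed-radius neighborhoods in the letter–word incidence graph converge to a branching process. In this process, a letter has a kept singleton with probability $\epsilon$. It has a Poisson number, with mean $1/j$, of further kept words containing $j$ other letters. The limiting probability $x_t$ of being known after $t$ rounds therefore satisfies $x_0=0$ and
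$$1-x_{t+1}=(1-\epsilon)\exp\Big(-\sum_{j=1}^Jx_t^j/j\Big)=(1-\epsilon)(1-x_t)\exp\Big(\sum_{j>J}x_t^j/j\Big).$$
While $1-x_t\ge J^{-1/2}$, the last sum is at most $J^{-1/2}\le\epsilon/2$, so $1-x_{t+1}\le e^{-\epsilon/2}(1-x_t)$. As $x_t$ is nondecreasing, $1-x_T\le J^{-1/2}$.

Call a word *repairable* if its radius-$(2T+2)$ neighborhood in the incidence graph is a tree, and all its letters become known within $T$ rounds without using it. The expected total size of the words is at most $k(2+\log J)/q$. So the expected number of non-repairable words is at most $k(2+\log J)/(q\sqrt J)+o(k)$.

By Markov's inequality, there is $\eta=\eta(\epsilon)$, tending to zero with $\epsilon$, such that for every large $k$ some fixed family satisfies:

- $k\le|\mathcal W|\le(1+\eta)k/q$;
- all but $\eta k$ letters become known when every word is kept;
- the expected number of non-repairable words is at most $\eta k$.

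Assume $\eta<1-\rho$. Add $k'=\lfloor|\mathcal W|((1-\eta)/\rho-1)\rfloor$ new letters, each forming its own singleton word. We keep the notation $\mathcal W$ for the original words.

**Step 2: a graph.** Take the node set $\mathbb Z_3^{k+k'}\times[n']$, with $n'=\lfloor n/3^{k+k'}\rfloor$. For each letter $i$, independently choose a uniform permutation $\sigma_i$ among those that add the $i$-th unit vector to the first coordinate. For a word $W=\{i_1<\dots<i_j\}$, put $\sigma_W=\sigma_{i_j}\cdots\sigma_{i_1}$ and include all edges $\{v,\sigma_Wv\}$.

The indicator vectors of the words are nonzero and distinct up to sign. Hence the graph is simple and $2(|\mathcal W|+k')$-regular, and it determines every $\sigma_W$. Let $k\to\infty$ so slowly that this degree is at most $d$ and $3^{k+k'}=n^{o(1)}$.

A product of permutations, together with all but one of its factors, determines the remaining factor. The graph thus determines $\sigma_i$ for at least $(1-\eta)k+k'$ fixed letters. Its normalized entropy is at least
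$$\frac{(1-\eta)k+k'}{|\mathcal W|+k'}-o(1)\ge1-p\rho-O(\eta)-o(1).$$

**Step 3: decoding gives paths.** Call $(v,\sigma_iv)$ a *step* of letter $i$. It need not be an edge. Each edge of word $W$ forms a closed walk with $|W|$ steps. Each step of letter $i$ occurs in exactly one such walk for every $W\ni i$. The step–edge incidence graph is therefore a covering of the letter–word incidence graph, and tree neighborhoods lift isomorphically.

Distinct edges are hidden independently, so the process of Step 1 has the same law on each lifted tree. By induction, the ends of a step known after $t\ge1$ rounds are joined by an observed walk of length at most $(J+1)^{t-1}$. The ends of a repairable edge are then within distance $(J+1)^T$. Repairability does not depend on whether that edge is hidden.

For $h\ge(J+1)^T$, list the pairs whose enclosing subgraph is connected. The list has size $n^{1+o(1)}$, and the recall is at least $(1-\eta)|\mathcal W|/(|\mathcal W|+k')\ge\rho$. The required $h$ depends only on $\epsilon$. Let $\epsilon\to0$ and use Proposition 1. ∎

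### D.2 Part 2

Put $K=2h+1$ and fix a small $\delta>0$. At recall $1$, the expected number of edges with $\rho_e<1-\delta$ is $o(m)$. Every other edge has $a_e\ge\delta$ or $b_e(q)\ge1-2\delta$.

In the second case, take a maximal family of edge-disjoint detours, say $r$ of them. Hiding their at most $rK$ edges destroys all detours, so $p^{rK}\le2\delta$. Thus $r\to\infty$ uniformly as $\delta\to0$, and
$$A_e\ge1-\int_0^1(1-t^K)^r\,dt\longrightarrow1.$$
Inequality (4) now gives $R=0$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Below the one-hop thresholds

Take $K=2$ for GAE and $K=3$ for labeling predictors. In each case the predictor has reach $K$. If $\beta<1/K$, then $(K-1)\log d=\gamma\lambda$ for a constant $\gamma<1$.

Suppose $R\ge1-p\rho-\epsilon$. We omit $o(1)$ terms. By (2),
$$H(O)\ge(q-\epsilon)m\lambda.\tag{6}$$
Let $cm$ be the expected number of edges of $O$ on cycles of length at most $K+1$ in $O$. Each is late in $O$ with probability at least $1/(K+1)$. By Lemmas 1 and 2, non-late edges cost $\lambda$ each and late edges cost $\gamma\lambda$. Comparing with (6) gives
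$$c\le(K+1)\epsilon/(1-\gamma).$$

Take a second independent observation of $G$, with type vector $Z$. One-hop types are determined by the degrees and the edges lying in triangles, so $H(Z)\le cm\lambda$.

The expected number of hidden edges with an observed detour is $p\,\mathbb E\sum_eb_e(q)=(p/q)cm$. Hence $\mathbb E|Y(Z)\cap G|\ge(p\rho-pc/q)m$. Since $O$ and $Z$ are independent given $G$,
$$\mathbb E|Y(Z)\cap O|\ge(qp\rho-pc)m.$$
By (3) and Lemma 1, these edges cost only $\gamma\lambda$ each once $Z$ is known. Thus
$$H(O)\le\big(c+q-(1-\gamma)(qp\rho-pc)\big)m\lambda.$$
With (6), this gives $(1-\gamma)qp\rho\le\epsilon+2c=O(\epsilon)$. So $\epsilon$ is bounded below by a positive constant independent of the source.

### E.2 A source of rate $1-p\rho$

The three remaining claims use one construction. Its parameters are $N=n^{1-o(1)}$ and a cell size $M\le(\log n)^{O(1)}$. Put
$$D=\lceil\log d\rceil,\qquad k=\lfloor qD-D^{2/3}\rfloor,\qquad g=\lfloor d/(20D^2)\rfloor.$$
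Choose a prime field $F$ with $8DN/(Md)\le|F|\le16DN/(Md)$. Then $\log|F|=(1+o(1))\lambda$.

There are $N$ *left nodes*. The *right nodes* form $g$ *districts*. Each district has a cell of $M$ nodes for every $(j,c)\in[D]\times F$, and we call $j$ the *port* of that cell. There are at most $N$ right nodes.

Process the left nodes in order. In each district, a left node chooses a vector $(c_1,\dots,c_D)$. For each $j$, it sends a *data edge* to the first least-loaded node of cell $(j,c_j)$.

The first $\lceil\rho N\rceil$ left nodes are *coded*. They may use only Reed–Solomon vectors $(P(1),\dots,P(D))$ with $\deg P<k$. The others may use any vector. A cell is *full* once it has at least $2DN/|F|$ data edges. Each choice is uniform among the permitted vectors that avoid full cells.

At most a fraction $1/(2D)$ of the cells at any port of a district are full. Each coordinate of a uniform permitted vector is uniform, so at least half of these vectors are available. There are $m_0=NgD=\Theta(Nd/D)$ data edges, and their entropy is at least
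$$(\rho q+1-\rho-o(1))m_0\lambda=(1-p\rho-o(1))m_0\lambda.$$
Every node has data degree at most $d/4+2$. Below we add a fixed graph with $o(m_0)$ edges and maximum degree $o(d)$, which leaves the rate unchanged.

Given a set of cells, we define the cells it *proposes*. In each district where it occupies at least $k$ ports, choose $k$ of its cells at distinct ports by a fixed rule. Interpolate a polynomial $P$ of degree less than $k$, and propose all cells $(j,P(j))$. At most $gD$ cells are proposed.

For a hidden edge of a coded node, at least $k$ other edges of its vector are observed with probability $1-o(1)$. The cells of the node's observed neighbors then propose the missing cell. It remains to make the cells recognizable.

### E.3 GAE with $h\ge2$

Take $N=\lfloor n/2\rfloor$, $s=\lceil(\log n)^{1/h+\epsilon/2}\rceil$ and $M=s^{h-1}$. Equip the cells with the graphs of Lemma 5 for $r=h-1$. Since $s=o(d/D)$, this adds $o(m_0)$ edges. No data edge lies in a triangle, because a left node has at most one neighbor in each cell.

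The $h$-hop type of $x$ determines the $(h-1)$-hop types of $x$ and of all its observed neighbors. List $xy$ if the cells that $\varphi$ assigns to the neighbors of $x$ propose the cell it assigns to $y$, or conversely. This is a GAE predictor with at most $ngDM=mn^{o(1)}$ listed pairs.

The expected number of data edges whose vector meets an unknown node is at most $DdNe^{-\Omega(s)}=o(m_0)$. The recall is therefore $\rho$, which proves part 1.

### E.4 Writing names in common neighborhoods

For $h=1$, take $M=1$ and $N=\lfloor n/\log^{10}n\rfloor$. We use an alphabet $\Sigma$ of $O(\log^2n)$ symbols, identified with $1,\dots,|\Sigma|$. Put $w=\lceil\log^4n\rceil$.

A *block* with symbol $a$ is a clique on $aw$ new nodes. A node is *joined* to a block if it is adjacent to all of its nodes. Distinct blocks are non-adjacent. By Hoeffding's inequality and a union bound, the following hold with probability $1-n^{-\omega(1)}$:

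1. Any four or fewer nodes in or joined to a block have a common observed neighbor in it.
2. Any two nodes in or joined to a block with symbol $a$ have $q^2w(a\pm1/3)$ common observed neighbors in it.
3. Every left node has at least two observed data edges.

We assume these events, since their failure contributes $o(1)$ to the expected list size.

For nodes $u,v$, consider the subgraph of $O$ induced by their common neighbors. For each component $C$ with at least two nodes, round $|C|/(q^2w)$ to the nearest integer. Let $\operatorname{spell}(u,v)$ be the set of results.

By the first two events, the common observed neighbors inside a block joined to both nodes are connected, and their number reveals the symbol. If $v$ belongs to a block and $u$ is in or joined to that block, the entire common neighborhood is connected.

**GAE, for $\beta>1/2$.** Give a right node $z$ the name $\nu(z)=\{(i,z_i)\}_i$, where $z_i$ are the binary digits of its index, padded to a common length. Split each side into at most $s=\lceil\sqrt N\rceil$ rows of size at most $s$. For every left row $S$, right row $S'$ and symbol $a$, add a block with symbol $a$. Join it to all of $S$ and to those $z\in S'$ with $a\in\nu(z)$.

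This adds $o(n)$ nodes and a graph of maximum degree $n^{1/2+o(1)}$, hence $o(m_0)$ edges.

An observed data edge now spells the name of its right end. Any other edge spells at most one symbol, which is not a name. Let $\operatorname{id}(u)$ be the set of right nodes whose names are spelled by observed edges at $u$. This is a function of $\tau(u)$.

For a left node, $\operatorname{id}$ is its set of observed data neighbors, which has at least two elements. For a right node $y$ with an observed data edge, it is $\{y\}$. For all other nodes it is empty.

List $xy$ if $\operatorname{id}(y)$ is a singleton proposed by $\operatorname{id}(x)$, or conversely. At most $ngD$ pairs are listed. A right node of data degree $t$ loses all its data edges with probability $p^t$. As $tp^t$ is bounded, this affects $O(N)=o(m_0)$ edges in expectation. The recall is $\rho$.

**Labeling trick, for $\beta>1/3$.** Give the right node $(j,c)$ of each district the name $\nu(j,c)=\{(j,i,c_i)\}_i$, using the padded binary digits of $c$. Split each port of each district into at most $s=\lceil\sqrt{|F|}\rceil$ rows of size at most $s$. For every ordered pair $(S,S')$ of distinct rows in one district and every symbol $a$, add a block with symbol $a$. Join it to all of $S$ and to those $z\in S'$ with $a\in\nu(z)$.

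This adds $O(gD^2|F||\Sigma|^2w)=O(N\log^9n)=o(n)$ nodes. The added graph has maximum degree $n^{(1-\beta)/2+o(1)}$. Since $(1-\beta)/2<\beta$, it has $o(m_0)$ edges.

Left nodes are isolated in the common neighborhood of two right nodes. For distinct right nodes $y,z$, we therefore have
$$\operatorname{spell}(y,z)=\begin{cases}\varnothing&\text{in different districts},\\ \nu(y)\cup\nu(z)&\text{in different rows of one district},\\ \Sigma&\text{in the same row}.\end{cases}$$

Let $U(x,y)$ be the union of $\operatorname{spell}(y,z)$ over the observed neighbors $z$ of $x$. List a non-adjacent pair if, in one of its two orders, both conditions hold:

- $x$ lies in no observed triangle;
- $U(x,y)$ is the union of the names of at least $k+1$ points $(j,P(j))$ of one polynomial of degree less than $k$.

Both conditions are determined by the one-hop enclosing subgraph with its two targets.

Every right node and block node lies in an observed triangle, so a listed $x$ is a left node. If $y$ is not a right node, $U(x,y)$ has at most one symbol. For a listed pair, the displayed formula thus shows that $x$ has at least $k$ observed neighbors in the district of $y$. These determine $P$, and $y$ lies on $P$. At most $NgD$ pairs are listed.

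Conversely, a hidden edge of a coded node is listed whenever at least $k$ other edges of its vector are observed. The recall is $\rho$. Together with Proposition 1 and Section E.1, this proves part 2. ∎
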